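\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\DeclareMathOperator{\osc}{osc}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Sequential Polylogarithmic Time Unimodal and Multimodal Fitting When Minimizing Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study unimodal and multimodal transformations of univariate scores under convex losses, including the squared, absolute, quantile and logistic losses. Samples are inserted and deleted in an arbitrary order. We give a deterministic algorithm that maintains a fit with $k$ monotone pieces whose \emph{cumulative} loss is within $\delta$ of the minimum. Its amortized update time is $k^3/\delta$ up to polylogarithmic factors. Hence, for fixed $k$, polylogarithmic time suffices to stay within the loss of a single sample, however many samples arrive. Under the online matrix-vector conjecture, this gap cannot be removed. The exact least squares unimodal fit needs $N^{1/2-o(1)}$ time per update, and the dependence on $1/\delta$ must be polynomial.
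\end{abstract}

\section{Introduction}

A model used for detection, prediction or decision making usually outputs a real score, while the application needs a probability, a mean response or a quantile. The usual remedy is to fit a univariate map from scores to targets. The best known example is classifier calibration. When data keep arriving, the map has to be refitted after every observation.

The map can be parametric, as in the sigmoid of Platt \cite{platt}, or constant on prescribed bins \cite{ze01}. Shape constraints avoid choosing either a formula or the bins. Isotonic regression asks only for monotonicity \cite{ayer,ze02}. Unimodal regression lets the target rise and then fall \cite{frisen}, and piecewise monotone regression allows several modes \cite{dp}. The least squares unimodal fit needs no tuning and attains nearly parametric risk on simple signals \cite{cl,bellec}.

In the batch setting, Stout \cite{stout} computes the unimodal fit of $N$ sorted samples in $O(N)$ time for the squared loss and $O(N\log N)$ time for the absolute loss. For more modes, the classical method is the dynamic program of Demetriou and Powell \cite{dp}, which takes at least quadratic time in the worst case.

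In the sequential setting, Gokcesu and Gokcesu treated monotone fits under linear losses \cite{g21} and under the squared loss with quantized outputs \cite{g22}. The exact monotone least squares fit is a convex hull, which can be maintained by the method of Overmars and van Leeuwen \cite{ovl}. Our starting point is \cite{g23}, where Gokcesu and Gokcesu show that the best unimodal fit under \emph{linear} losses is a rectangle and maintain it in $O(\log N)$ time per sample. A rectangle takes only two values, so probability estimation and regression need nonlinear losses. The fit then has many levels, all tied to a common mode, and one new sample can change the loss of every candidate mode by a different amount. Quantizing the output does not resolve this, because a constant excess in cumulative loss needs polynomially many levels. For these losses and an arbitrary arrival order, we know of no earlier method that attains a constant excess in sublinear time per sample.

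In this work, we attain it in polylogarithmic time for any fixed number of modes (Theorem~\ref{thm:main}). The average loss is then within $O(1/N)$ of its minimum, which is below the risk bounds of \cite{cl,bellec}. We also show that the exact guarantee of \cite{g23} cannot be extended to the squared loss under a standard conjecture (Theorems~\ref{thm:sq} and~\ref{thm:abs}).

Our main observation is that, although the value functions of the problem are complicated, their \emph{changes} are differences of monotone functions with small range. We approximate these changes by short staircases. The closest idea we know is that of \cite{hnrs}, which approximates the values of a monotone dynamic program by staircases, with multiplicative error. We also use the threshold decomposition of convex isotonic problems \cite{hq}, the bridges of \cite{ovl}, a lattice exchange argument of Topkis \cite{topkis} and binary batching \cite{bs}.

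\section{Preliminaries}
\subsection{Problem Definition}
We start with no samples and receive $N$ updates. Each update inserts a sample or deletes a present one. Sample $n$ has a score $x_n\in\mathbb{R}$ and a convex loss $\ell_n:[0,1]\to\mathbb{R}$.

Let $\Omega_k$ be the class of maps $C:\mathbb{R}\to[0,1]$ for which $\mathbb{R}$ splits into $k$ consecutive, possibly empty, intervals on which $C$ is alternately nondecreasing and nonincreasing. Thus, $\Omega_1$ is the isotonic class, $\Omega_2$ is the unimodal class, and $\Omega_{2m}$ allows $m$ modes.

\begin{definition}\label{def:problem}
Given $k$ and $\delta\in(0,1]$, the sequential fitting problem is to hold, after every update, a map $C\in\Omega_k$ with
\begin{align*}
\sum_n \ell_n(C(x_n))\le\min_{C'\in\Omega_k}\sum_n\ell_n(C'(x_n))+\delta,
\end{align*}
where the sums run over the present samples. The algorithm reports the loss of $C$ and evaluates $C(x)$ on request.
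\end{definition}

We count arithmetic operations and comparisons, and $\Ot(\cdot)$ hides a fixed polynomial in $\log(kN/\delta)$. We take $N$ as known, since otherwise we can restart whenever it doubles.

\begin{assumption}\label{ass}
Each $\ell_n$ is $1$-Lipschitz. The samples can be stored so that an insertion, a deletion and the evaluation of $\sum_{n:x_n\in I}\ell_n(q)$, for any interval $I$ and value $q$, each take $\Ot(1)$ worst-case time.
\end{assumption}

The assumption covers the common losses, with or without bounded sample weights.
\begin{itemize}
\item Linear and squared losses, and the logistic loss with binary labels, lie in fixed finite dimensional spaces. A balanced tree of coefficient sums suffices.
\item Absolute, quantile, hinge and Huber losses are combinations of a polynomial and $O(1)$ terms $(q-y)_+$ or $(q-y)_+^2$. Their sums are orthogonal range sums over the points $(x_n,y)$, which dynamic range trees support \cite{wl}.
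\item A target range $[Q_0,Q_1]$ and a Lipschitz constant $Z$ are handled by rescaling, which divides $\delta$ by $Z(Q_1-Q_0)$.
\end{itemize}

\begin{lemma}\label{lem:slots}
At the cost of an $O(\log^2N)$ factor in the number of updates, we may assume that all scores lie in a fixed set of slots $\{1,\ldots,P\}$ with $P=O(N)$.
\end{lemma}
\begin{proof}
A list under $N$ insertions can be given distinct order preserving labels in $\{1,\ldots,O(N)\}$ with $O(\log^2N)$ amortized time and relabelings per insertion \cite{ikr}. Apply this to the samples in the order of their scores, and leave deleted samples in the list.

The slot of a score is set to the median label of its samples. It is reset only when it leaves the span of their labels, so the slots respect the order of the scores. A reset deletes and reinserts the present samples of that score. If the score had $w$ samples when its slot was last set, then at least $w/2$ of them have been relabeled since. We charge the reset to these relabelings and to the samples inserted since.
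\end{proof}

From now on, scores are slots and $N$ counts the updates of the reduced stream.

\subsection{Optimality of Thresholding for Convex Losses}
Let $\pi(h)$ be the distance from $h$ to the nearest even integer. A map belongs to $\Omega_k$ exactly when it is $\pi$ composed with a nondecreasing map into $[0,k]$. Indeed, its $j$th piece lifts to $[j-1,j]$. Let $K=\lceil 2N/\delta\rceil$. Rounding the lift down to multiples of $1/K$ changes the cumulative loss by at most $\delta/2$. Define
\begin{align*}
\lambda_p(h)=\sum_{n:x_n=p}\big[\ell_n(\pi(h/K))-\ell_n(0)\big].
\end{align*}
It now suffices to solve the integer problem
\begin{align}\label{eq:grid}
\min\Big\{\sum_{p=1}^P\lambda_p(h_p):0\le h_1\le\cdots\le h_P\le kK\Big\}
\end{align}
within $\delta/2$. Each $\lambda_p$ vanishes at $0$ and is convex on each \emph{band} $[(j-1)K,jK]$. We call such functions \emph{admissible}. Adding a multiple of $h$ preserves admissibility.

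For a band $j$, a level $s\in\{1,\ldots,K\}$ and a position $i\in\{0,\ldots,P\}$, put $h=(j-1)K+s$ and
\begin{align*}
D^j_s(i)=\sum_{p>i}\big[\lambda_p(h)-\lambda_p(h-1)\big].
\end{align*}
We omit $j$ when the band is fixed. For $i<i'$, convexity makes $D_s(i)-D_s(i')$ nondecreasing in $s$. Hence, if an interval $I$ lies to the left of an interval $J$, then
\begin{align}\label{eq:cross}
\min_I D_s-\min_J D_s=\min_{i\in I}\max_{i'\in J}\,[D_s(i)-D_s(i')]
\end{align}
is nondecreasing in $s$. For $a\le b$ and a function $u$ on the positions, define
\begin{align*}
c_j(a,b)&=\sum_{s=1}^K\min_{a\le i\le b}D^j_s(i),\\
(\T_ju)(b)&=\min_{a\le b}\,[u(a)+c_j(a,b)].
\end{align*}

\begin{theorem}\label{thm:threshold}
Any turning points $0\le m_0\le\cdots\le m_k=P$ define a feasible solution of \eqref{eq:grid} with cost $\sum_jc_j(m_{j-1},m_j)$. The optimum of \eqref{eq:grid} is the least such cost, which is $(\T_k\cdots\T_10)(P)$.
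\end{theorem}
\begin{proof}
Describe a solution by its thresholds $i_{j,s}=|\{p:h_p<(j-1)K+s\}|$. These form an arbitrary sequence of positions that is nondecreasing in the lexicographic order of $(j,s)$, and the cost is $\sum_{j,s}D^j_s(i_{j,s})$.

Given a solution, take $m_0=0$ and $m_j=i_{j,K}$ for $0<j<k$. Its cost is then at least $\sum_jc_j(m_{j-1},m_j)$. Conversely, given turning points, let $i_{j,s}$ be the smallest minimizer of $D_s^j$ on $[m_{j-1},m_j]$. By \eqref{eq:cross}, these thresholds are nondecreasing.
\end{proof}

\section{Offline Algorithms for the Turning Points}
Each level in Theorem~\ref{thm:threshold} is a thresholding problem with linear losses. We first show how to sum over the levels without visiting them.

\subsection{Useful Definitions}
\begin{definition}
For a fixed band, an interval $I$ of positions and $\theta\in\{0,\ldots,K\}$, let
\begin{align*}
G_I(\theta)=\sum_{s\le\theta}\min_{i\in I}D_s(i).
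\end{align*}
In particular, $c(a,b)=G_{[a,b]}(K)$.
\end{definition}

\begin{lemma}\label{lem:oracle}
For a fixed band, each of the following takes $\Ot(1)$ worst-case time: inserting or deleting a sample, adding a multiple of $h$ to some $\lambda_p$, evaluating $G_I(\theta)$, and finding a minimizer of $D_s$ on $I$. The minimizers found are nondecreasing in $s$.
\end{lemma}
\begin{proof}
For a single position, $G_{\{i\}}(\theta)$ telescopes into range sums from Assumption~\ref{ass}. The multiples of $h$ are kept in a separate sum tree.

Let $I$ and $J$ be adjacent, with $I$ on the left. By \eqref{eq:cross}, there is a level $\tau$ such that the minimum of $D_s$ over $I\cup J$ is attained in $I$ for $s\le\tau$ and in $J$ for $s>\tau$. With $\kappa=G_I(\tau)-G_J(\tau)$,
\begin{align*}
G_{I\cup J}(\theta)=\begin{cases}G_I(\theta),&\theta\le\tau,\\ G_J(\theta)+\kappa,&\theta>\tau.\end{cases}
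\end{align*}
Store $(\tau,\kappa)$ at every internal node of a balanced binary tree on the positions. One descent from a node evaluates its function $G$ or finds a minimizer. Hence, the pair of a node can be computed from its children by binary search.

The pair depends only on differences of $D_s$ within the node. A change at slot $p$ therefore affects only the $O(\log P)$ nodes that contain both $p-1$ and $p$. An arbitrary interval is a union of $O(\log P)$ nodes, which we merge temporarily in the same way.
\end{proof}

Given the turning points, Lemma~\ref{lem:oracle} yields the loss of the fit in $\Ot(k)$ time. A binary search over the thresholds yields its value at any slot in $\Ot(1)$ time. An unseen score is given the value of the preceding seen score, or $0$ if there is none. Thus, we only have to find the turning points.

\subsection{Monge Approach: Batch Optimization in $\Ot(kN)$}\label{sec:batch}
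For $a\le a'\le b\le b'$, we have
\begin{align*}
c(a,b)+c(a',b')\le c(a,b')+c(a',b).
\end{align*}
Indeed, at each level, the minimum over the union equals one of the two minima on the left, and the minimum over the intersection is at least the other. So the smallest minimizer in $(\T_ju)(b)$ is nondecreasing in $b$. Solving for the middle $b$ and recursing on both sides \cite{smawk} computes $\T_ju$ with $O(P\log P)$ evaluations of $c_j$.

The batch problem thus takes $\Ot(kN)$ time, with only a polylogarithmic dependence on $1/\delta$. Section~\ref{sec:lower} shows that the sequential problem behaves differently.

\section{Online Polylogarithmic Time Algorithm}
Repeating the batch algorithm costs $\Ot(kN)$ per sample. Instead, we maintain approximations $u_j$ of the functions $\T_j\cdots\T_10$ and correct them by staircases.

We keep the memory in a path copying tree \cite{dsst}. At a logarithmic overhead, any earlier version can then be read or extended. Absent cells take their values for the empty instance, so no initialization is needed. The algorithm is as follows.
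\begin{enumerate}
\item At time $t$, let $T$ be the largest power of two dividing $t$. Obtain version $t$ from version $t-T$ by two \emph{steps} of length $T$.
\item The first step replays the last $T$ updates. With each of them, it also adds $h/K$ to $\lambda_p(h)$ at the updated slot $p$. The second step removes these linear terms.
\item A version contains the structures of Lemma~\ref{lem:oracle} and functions $u_0=0,u_1,\ldots,u_k$, which are initially zero. For each band $j$, it also contains a \emph{layer}, which returns a near minimizer $a$ in $(\T_ju_{j-1})(b)$ for any given $b$.
\item Within a step, process $j=1,\ldots,k$ in order. Update layer $j$. Use its old and new versions to approximate the change of $\T_ju_{j-1}$ by a monotone staircase, and add that staircase to $u_j$.
\item Set $m_k=P$. For $j=k,\ldots,1$, let $m_{j-1}$ be the answer of layer $j$ for $b=m_j$.
\end{enumerate}

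We write $\Delta f$ for the change of $f$ in one step, and $\osc f=\max f-\min f$. We fix
\begin{align*}
R=2\lceil\log_2(N+1)\rceil,\qquad H=\lceil\log_2(P+K+1)\rceil,
\end{align*}
and a resolution $\eta>0$ to be chosen at the end.

\begin{lemma}\label{lem:depth}
Every version is reached from the empty one by at most $R$ steps, and the lengths of all steps sum to $O(N\log N)$. A step of length $T$ preserves admissibility and changes at most $T$ slots. The functions $\Delta D^j_s$ are either all nonincreasing or all nondecreasing, and $\sum_{j,s}\osc\Delta D^j_s\le2kT$.
\end{lemma}
\begin{proof}
Passing from $t$ to $t-T$ clears one binary digit, and each length $T$ is used at most $N/T$ times. After the first step, the losses are those of time $t$ plus multiples of $h$, so they are admissible. The increments in $h$ of $\pm\ell_n(\pi(h/K))+h/K$ lie in $[0,2/K]$. Those of $-h/K$ equal $-1/K$. Summing over the $T$ updates and $kK$ increments gives the rest.
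\end{proof}

The next lemma carries this monotonicity through a minimization. Here, $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

\begin{lemma}\label{lem:uncross}
Let $X,Y$ be finite nonempty sets of integer vectors with $x\wedge y\in X$ and $x\vee y\in Y$ for all $x\in X$, $y\in Y$. Let $F$ and $F'=F+\Delta F$ be sums of functions of single coordinates. If $\Delta F$ is nonincreasing in every coordinate, then
\begin{align*}
\Delta\min_XF\ge\Delta\min_YF.
\end{align*}
If it is nondecreasing, the inequality is reversed.
\end{lemma}
\begin{proof}
Let $x$ minimize $F'$ on $X$ and let $y$ minimize $F$ on $Y$. Then
\begin{align*}
\min_XF+\min_YF'&\le F(x\wedge y)+F'(x\vee y)\\
&=F(x)+F(y)+\Delta F(x\vee y)\\
&\le F'(x)+F(y).
\end{align*}
For the second claim, exchange $F$ and $F'$.
\end{proof}

To bound oscillations, we use without further mention that $\Delta\min_XF$ lies between $\min_X\Delta F$ and $\max_X\Delta F$.

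\begin{lemma}\label{lem:stair}
Let $\phi$ be nondecreasing on an interval of at most $2^H$ integers. Suppose we can evaluate a function $\tilde\phi$ with $|\tilde\phi-\phi|\le e$. With $O(H)$ evaluations per block, we can split the domain into at most $1+(\osc\phi+2e)/\eta$ blocks $[y_1,y_2]$ such that
\begin{align}\label{eq:block}
\tilde\phi(y_2)\le\tilde\phi(y_1)+\eta.
\end{align}
The staircase equal to $\tilde\phi(y_1)$ on each block is nondecreasing, is within $e+\eta$ of $\phi$, and has oscillation at most $\osc\phi+2e$.
\end{lemma}
\begin{proof}
Let $y_1$ be the first uncovered point. If the last point of the domain satisfies \eqref{eq:block}, take it as $y_2$. Otherwise, bisection finds $y_2\ge y_1$ with $\tilde\phi(y_2)\le\tilde\phi(y_1)+\eta<\tilde\phi(y_2+1)$. This does not need $\tilde\phi$ to be monotone. The values at the starts of successive blocks increase by more than $\eta$, which bounds their number. For $y\in[y_1,y_2]$,
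\begin{align*}
\tilde\phi(y_1)-e\le\phi(y)\le\tilde\phi(y_2)+e\le\tilde\phi(y_1)+\eta+e.\qquad\qedhere
\end{align*}
\end{proof}

A nonincreasing $\phi$ is treated by reversing its domain. We store sums of staircases in a tree with suffix additions, so a jump or an evaluation costs $\Ot(1)$.

We now maintain approximate column minima of a changing matrix. Call $M$ \emph{Monge} if $M(i,y)-M(i',y)$ is nondecreasing in $y$ whenever $i<i'$, possibly after reversing the column order. With exact minima, one switching column per tree node would suffice, as in Lemma~\ref{lem:oracle}. With approximate minima, the error bound of that method doubles at each tree level. We avoid this by storing a short list of rows for the columns where the comparison is ambiguous.

\begin{lemma}\label{lem:select}
Let $M$ be a Monge matrix with at most $2^H$ rows and columns, which is initially zero and changes in at most $R$ steps. Suppose each step comes with a monotone function $\rho$ such that, for all $i,i',y$,
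\begin{align}\label{eq:dom}
|\Delta M(i,y)-\Delta M(i',y)|\le|\rho(i)-\rho(i')|.
\end{align}
Suppose $M$ and $\rho$ can be evaluated in $\Ot(1)$ time. Then, in $\Ot(1+\osc\rho/\eta)$ time per step, we can maintain a \emph{selector} that returns, for any column and in $\Ot(1)$ time, a row whose entry is within
\begin{align*}
E=H(R+1)\eta
\end{align*}
of the column minimum.
\end{lemma}
\begin{proof}
Use a balanced binary tree on the rows. An internal node stores columns $y^-<y^+$ and a list of $\Ot(1)$ of its rows. A query $y$ moves to the left child if $y\le y^-$ and to the right child if $y\ge y^+$. Otherwise, it returns the best listed row. A leaf returns its own row. Initially, all queries move left. The \emph{error} of a node is the largest excess, over all columns, of the entry it returns above the minimum over its rows.

In a step, apply Lemma~\ref{lem:stair} to $\rho$ with $e=0$. Rebuild, from the bottom up, all nodes that are not contained in one block. There are at most $H$ of them per block. Any other node has an unchanged subtree, and its error grows by at most $\eta$ by \eqref{eq:dom}.

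We claim that if both children have error at most $e\le E$, then a node can be rebuilt in $\Ot(1)$ time with error at most $e+\eta$. By induction, a node of height $h$ then always has error at most $h(R+1)\eta$, which proves the lemma.

Let $I$ and $J$ be the rows of the left and right child, and let $z$ be the last row of $I$. Define
\begin{align*}
\phi(y)&=\min_{i\in I}M(i,y)-M(z,y),\\
\psi(y)&=\min_{i\in J}M(i,y)-M(z,y).
\end{align*}
Then $\phi$ is nondecreasing and $\psi$ is nonincreasing. Replacing the minima by the answers of the children gives $\tilde\phi\in[\phi,\phi+e]$ and $\tilde\psi\in[\psi,\psi+e]$. Put $\tilde g=\tilde\phi-\tilde\psi$, with sentinel values $-\infty$ and $+\infty$ beyond the two ends. Two bisections find $y^-<y^+$ with
\begin{align*}
\tilde g(y^-)\le-e<\tilde g(y^-+1),\qquad \tilde g(y^+-1)\le e<\tilde g(y^+).
\end{align*}
The nondecreasing function $\phi-\psi$ is at most $0$ for $y\le y^-$ and positive for $y\ge y^+$. These columns go to a correct child and have error at most $e$.

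Strictly between $y^-$ and $y^+$, we have $|\phi-\psi|\le2e$. Since $\phi$ and $-\psi$ are both nondecreasing, each has oscillation at most $4e$ there. Lemma~\ref{lem:stair}, applied to $\phi$, splits these columns into at most $1+6e/\eta=\Ot(1)$ blocks. For a block $[y_1,y_2]$, list the row $i$ that the left child returns at $y_2$. For every $y$ in the block, the Monge property and \eqref{eq:block} give
\begin{align*}
M(i,y)-M(z,y)\le\tilde\phi(y_2)&\le\tilde\phi(y_1)+\eta\\
&\le\phi(y)+e+\eta.
\end{align*}
Do the same for $\psi$ and the right child, with the columns reversed. For each ambiguous column, the list now contains a row within $e+\eta$ of the minimum of either child. This proves the claim.
\end{proof}

We cannot apply Lemma~\ref{lem:select} directly to $u(a)+c(a,b)$. The rows at which $\Delta c(\cdot,b)$ varies depend on $b$, so there need not be a single $\rho$ with small oscillation. We restore \eqref{eq:dom} by passing through the level at which the fit crosses a fixed position.

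\begin{lemma}\label{lem:layer}
Fix a band. Let $u$ be initially zero. Suppose that, in each step, $\Delta u$ is a given staircase with $B$ jumps, monotone in the same direction as the $\Delta D_s$. Put
\begin{align*}
W=\osc\Delta u+\sum_s\osc\Delta D_s.
\end{align*}
In $\Ot(T+B+W/\eta)$ time per step of length $T$, we can maintain a layer that returns, for any $b$ and in $\Ot(1)$ time, some $a\le b$ with
\begin{align*}
u(a)+c(a,b)\le(\T u)(b)+E_1,
\end{align*}
where $E_1=2E+2R(E+\eta)$.
\end{lemma}
\begin{proof}
Consider a node $w=[l,r]$ of the tree on positions, with children $[l,x]$ and $[x+1,r]$. For $a$ in the left child and $b$ in the right child, let
\begin{align*}
\alpha_s(a)&=\min_{[a,x]}D_s-D_s(x),\\
\beta_s(b)&=\min_{[x+1,b]}D_s-D_s(x).
\end{align*}
By \eqref{eq:cross}, $\alpha_s(a)-\beta_s(b)$ is nondecreasing in $s$. Hence,
\begin{align}\label{eq:split}
c(a,b)=c(x,x)+\min_{0\le\theta\le K}\Big[\sum_{s\le\theta}\alpha_s(a)+\sum_{s>\theta}\beta_s(b)\Big].
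\end{align}
At $w$, we keep selectors for the two matrices
\begin{align*}
M_1(a,\theta)&=u(a)-u(x)+\sum_{s\le\theta}\alpha_s(a),\\
M_2(\theta,b)&=\widehat\Phi(\theta)+\sum_{s>\theta}\beta_s(b).
\end{align*}
Here, $\widehat\Phi$ is a stored approximation of $\Phi(\theta)=\min_aM_1(a,\theta)$, initially zero. Lemma~\ref{lem:oracle} evaluates the entries. Both matrices are Monge with the columns reversed, because $\alpha_s$ is nondecreasing and $\beta_s$ is nonincreasing.

\emph{Updating a node.} Let $W_w$ be defined as $W$, with the oscillations taken over $w$. Suppose $\Delta u$ and the $\Delta D_s$ are nonincreasing. In the other case, all directions of change below are reversed.

First, Lemma~\ref{lem:uncross} with $X=[a,x]$ and $Y=[a',x]$, $a<a'$, shows that $\Delta\alpha_s$ is nonincreasing. Thus, $\Delta M_1(a,\theta)-\Delta M_1(a',\theta)$ is a sum of nonnegative terms and is largest at $\theta=K$. So \eqref{eq:dom} holds with the monotone function $\rho(a)=\Delta M_1(a,K)$, whose oscillation is at most $W_w$. We update the first selector.

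Second, $\Phi(\theta)$ is the minimum of
\begin{align*}
u(a)-u(x)+\sum_{s=1}^K[D_s(i_s)-D_s(x)]
\end{align*}
over the set $X_\theta$ of vectors $(a,i_1,\ldots,i_K)$ with $l\le a\le i_s\le x$ for all $s$ and $i_s=x$ for $s>\theta$. For $\theta<\theta'$, Lemma~\ref{lem:uncross} applies with $X=X_{\theta'}$ and $Y=X_\theta$. Therefore, $\Delta\Phi$ is nondecreasing, and its oscillation is at most $W_w$. The old and new versions of the first selector evaluate $\Delta\Phi$ within $E$. We add the staircase of Lemma~\ref{lem:stair} to $\widehat\Phi$. Since a version is at most $R$ steps deep,
\begin{align}\label{eq:phi}
|\widehat\Phi-\Phi|\le R(E+\eta).
\end{align}

Third, $\Delta D_s(i)\le\Delta D_s(x)$ for $i>x$. With Lemma~\ref{lem:uncross}, this gives $\Delta\beta_s(r)\le\Delta\beta_s(b)\le0$. For $\theta<\theta'$, the difference $\Delta M_2(\theta',b)-\Delta M_2(\theta,b)$ equals
\begin{align*}
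\Delta\widehat\Phi(\theta')-\Delta\widehat\Phi(\theta)-\sum_{\theta<s\le\theta'}\Delta\beta_s(b).
\end{align*}
It is nonnegative and largest at $b=r$. So \eqref{eq:dom} holds with $\rho(\theta)=\Delta M_2(\theta,r)$, whose oscillation is at most $2W_w+2E$. We update the second selector. As $E/\eta=\Ot(1)$, the node costs $\Ot(1+W_w/\eta)$ in total.

\emph{Total time.} The data of $w$ depend only on differences of $u$ and $D_s$ within $w$. We therefore visit only the $O((T+B)H)$ nodes that span a changed slot or a jump of $\Delta u$. By monotonicity, the values $W_w$ at any one depth sum to at most $W$. This gives the time bound.

\emph{Queries.} Given $b$, consider the at most $H$ nodes whose right child contains $b$. Their left children partition $[0,b-1]$. At each such node, get $\theta$ from the second selector at column $b$, and then $a$ from the first selector at column $\theta$. By \eqref{eq:split} and \eqref{eq:phi}, this $a$ is within $2E+2R(E+\eta)$ of the best choice in that left child. We evaluate these candidates and $a=b$ exactly, and return the best.
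\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the problem in Definition~\ref{def:problem} has a deterministic solution with $\Ot(k^3/\delta)$ amortized time per update and $\Ot(1)$ time per evaluation of the fit.
\end{theorem}
\begin{proof}
Let $E_2=R(E_1+\eta)$, which is $O(HR^3\eta)$. Choose $\eta=\Theta(\delta/(kHR^3))$ so that $k(E_1+2E_2)\le\delta/2$.

Consider a step of length $T$. We show by induction on $j$ that $\Delta u_j$ is monotone in the direction of the $\Delta D_s^j$, as Lemma~\ref{lem:layer} requires. This is trivial for $u_0$. The value $(\T_ju_{j-1})(b)$ is the minimum of $u_{j-1}(a)+\sum_sD_s^j(i_s)$ over the set $X_b$ of vectors with $0\le a\le i_s\le b$. For $b<b'$, Lemma~\ref{lem:uncross} applies with $X=X_b$ and $Y=X_{b'}$. So $\Delta(\T_ju_{j-1})$ is monotone in the required direction. The old and new versions of layer $j$ evaluate it within $E_1$. Lemma~\ref{lem:stair} then gives a staircase $\Delta u_j$ with the same direction and
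\begin{align*}
\osc\Delta u_j\le\osc\Delta u_{j-1}+\sum_s\osc\Delta D_s^j+2E_1.
\end{align*}
By Lemma~\ref{lem:depth}, the right side never exceeds $2kT+2kE_1\le4kT$. Thus, every layer has $W=O(kT)$ and $B=O(kT/\eta)$. The $k$ layers cost $\Ot(k^2T/\eta)=\Ot(k^3T/\delta)$, which dominates the $\Ot(kT)$ cost of updating the structures of Lemma~\ref{lem:oracle}. Summing over all steps with Lemma~\ref{lem:depth} gives the time bound.

For the loss, each step adds at most $E_1+\eta$ to $|u_j-\T_ju_{j-1}|$, so this difference is always at most $E_2$. The maps $\T_j$ do not increase distances in the supremum norm. By Theorem~\ref{thm:threshold}, $u_k(P)$ therefore exceeds the optimum of \eqref{eq:grid} by at most $kE_2$. The turning points found by the algorithm satisfy
\begin{align*}
u_{j-1}(m_{j-1})+c_j(m_{j-1},m_j)\le u_j(m_j)+E_1+E_2.
\end{align*}
Summing over $j$, their cost exceeds the optimum of \eqref{eq:grid} by at most $k(E_1+2E_2)\le\delta/2$.
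\end{proof}

\begin{corollary}
For the loss $|q-y_n|$ with ordinal labels $y_n\in\{0,1/U,\ldots,1\}$, an exactly optimal fit in $\Omega_k$ can be maintained in $\Ot(k^3U)$ amortized time per update.
\end{corollary}
\begin{proof}
Run the algorithm with $K=U$ and $\delta=1/U$. The losses are affine between grid points, so rounding a lift with a common uniformly random offset preserves its expected loss. Hence, the grid contains an optimal fit. All costs in \eqref{eq:grid} are multiples of $1/U$, so an excess of at most $\delta/2$ is zero.
\end{proof}

\section{Necessity of the Optimality Gap}\label{sec:lower}
We now show that a polynomial dependence on $1/\delta$ is needed even for $k=2$. This section concerns word RAM algorithms and rational data with $O(\log N)$ bits. It rests on the online matrix-vector conjecture.

\begin{conjecture}[\cite{hkns}]\label{conj}
Given a $d\times d$ Boolean matrix $M$ and then $d$ vectors $v$ one at a time, no bounded error algorithm outputs each Boolean product $Mv$ before the next vector arrives in $O(d^{3-\gamma})$ total time, for any $\gamma>0$.
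\end{conjecture}

Several other fine-grained hypotheses, including some hinted variants of this one, were recently refuted \cite{avw}. To our knowledge, Conjecture~\ref{conj} remains open.

Both reductions use $S=d^2$ candidate modes, called \emph{spikes}. They alternate with \emph{dips} $0,\ldots,S$, where dip $m$ follows spike $m$. Write $m=d(j-1)+r$ with $1\le j,r\le d$. The spikes with the same $j$ form group $j$, which lies between dips $d(j-1)$ and $dj$. Put
\begin{align*}
a_m=-d(j-1),\qquad b_m=m.
\end{align*}
Then $a_m$ is nonincreasing, $b_m$ is increasing, $a_m+b_m=r$ and $b_m-a_m\ge1$. For a vector $v$ and a row $i$, define
\begin{align*}
g_m&=M_{rj}-2r^2+4i(a_m+b_m)-4(1-v_j)(b_m-a_m)\\
&=2i^2+M_{rj}-2(r-i)^2-4(1-v_j)(b_m-a_m).
\end{align*}
The value $\max_mg_m-2i^2$ is $1$ if $(Mv)_i=1$, and at most $0$ otherwise. So it suffices to learn $\max_mg_m$ with an error below $1/2$.

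\begin{theorem}\label{thm:sq}
Assume Conjecture~\ref{conj}. There is a constant $c$ such that, for every $\gamma>0$, no algorithm maintains the optimal unimodal squared loss within $N^{-c}$ in $O(N^{1/2-\gamma})$ amortized time per update. This holds for labels in $[0,1]$ and unit weights. If sample weights in $(0,1]$ are allowed, it holds without deletions.
\end{theorem}
\begin{proof}
We first work with unrestricted labels and fits. A dip is one sample and a spike is two consecutive samples, all with distinct scores. Let $\Lambda=1000S^2$, $\epsilon=1/(400d^2)$ and
\begin{align*}
L_m=(3m-2)a_m,\qquad L'_m=(3(S-m)+1)b_m,
\end{align*}
so that $|L_m|+|L'_m|\le3S^2$. Give spike $m$ the two labels $(\Lambda-L_m-L'_m)/2\pm e_m$. Give dip $0$ the label $L_1$, dip $S$ the label $L'_S$, and any other dip $m$ the label $L_{m+1}+L'_m-\Lambda$. The resulting label vector $y$ has sum $\Lambda$. The samples before spike $m$ have mean $a_m$, and those after it have mean $b_m$.

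Let $f_m$ equal $a_m$ before spike $m$, equal $y$ on it, and equal $b_m$ after it. Then
\begin{align*}
\|f_m\|^2=L_ma_m+L'_mb_m+\tfrac12(\Lambda-L_m-L'_m)^2+2e_m^2.
\end{align*}
The first three terms sum to within $4\Lambda S^2-1$ of $\Lambda^2/2$. Put $\Gamma=\Lambda^2/2+4\Lambda S^2$. We can therefore choose $e_m\in[0,2S\sqrt\Lambda]$ with $O(\log d)$ bits so that
\begin{align*}
\big|\|f_m\|^2-\Gamma-\epsilon(M_{rj}-2r^2)\big|\le\epsilon/10.
\end{align*}
All spike labels are then at least $\Lambda/4$.

Let $\mathcal{K}_m$ be the convex cone of vectors that are nondecreasing up to the first sample of spike $m$ and nonincreasing from the second on. The projection of $y$ on $\mathcal{K}_m$ is $f_m$. Indeed, the isotonic fit of a sequence is constant when no prefix has a smaller mean than the whole. Before spike $m$, a prefix ending at a dip has mean $a_{m'}\ge a_m$, and a prefix ending in a spike has mean above $S$. The suffixes behave symmetrically, and the two spike labels exceed $a_m$ and $b_m$.

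To encode $(v,i)$, add $2\epsilon i$ to the labels of dips $0$ and $S$. For each $j$ with $v_j=0$, add $2\epsilon$ at dip $d(j-1)$ and subtract $2\epsilon$ at dip $dj$. This perturbation $z$ has $\|z\|^2\le36\epsilon^2d^2\le\epsilon/10$ and
\begin{align*}
2\langle f_m,z\rangle=4\epsilon i(a_m+b_m)-4\epsilon(1-v_j)(b_m-a_m),
\end{align*}
where $j$ is the group of $m$. For $f\in\mathcal{K}_m$, the projection property gives $2\langle f,y\rangle-\|f\|^2\le\|f_m\|^2-\|f-f_m\|^2$, with equality at $f_m$. Hence,
\begin{align*}
\|y+z\|^2-\min_{f\in\mathcal{K}_m}\|y+z-f\|^2
\end{align*}
exceeds $\|f_m\|^2+2\langle f_m,z\rangle$ by an amount in $[0,\|z\|^2]$. It is thus within $\epsilon/5$ of $\Gamma+\epsilon g_m$.

Every vector in $\mathcal{K}_m$ is unimodal. Conversely, an optimal unimodal fit of $y+z$ has the same mean as $y+z$, which exceeds every dip label. If its maximum were attained only at a dip, lowering that value would reduce the loss. So it peaks in a spike and lies in some $\mathcal{K}_m$. The optimal loss, known within $\epsilon/5$, therefore determines $(Mv)_i$.

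A label change is a deletion and an insertion. Loading $v$ takes $O(d)$ updates, and moving to the next row takes $O(1)$. Including the construction, we use $N=O(d^2)$ updates, so the assumed algorithm would take $O(d^{3-2\gamma})$ time. All labels lie in $[-2\Lambda,2\Lambda]$, and so does the optimal fit. The map $y\mapsto1/2+\sigma y$ with $\sigma\le1/(4\Lambda)$ moves them into $[0,1]$. Accuracy $\sigma^2\epsilon/10$ then suffices.

To avoid deletions, replace a change $\zeta$ of a scaled label by a new sample at the same score. Give it weight $2|\zeta|$, and label $1$ if $\zeta>0$ or $0$ if $\zeta<0$. Up to a known constant, the two changes of the loss differ by $2|\zeta|(q-1/2)^2\ge0$. The values $|\zeta|$ sum to $O(\sigma\epsilon d^2)$ over the whole run, and $|q-1/2|\le2\Lambda\sigma$ at the optimum analyzed above. So the optimal loss moves by $O(\sigma^3\Lambda^2\epsilon d^2)$. This is at most $\sigma^2\epsilon/10$ for a suitable $\sigma=\Theta(\Lambda^{-2}d^{-2})$.
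\end{proof}

\begin{theorem}\label{thm:abs}
Assume Conjecture~\ref{conj}. For $k=2$ and the absolute loss with labels in $[0,1]$, no algorithm solves the problem in Definition~\ref{def:problem} in $\Ot(\delta^{-1/2+\gamma})$ amortized time per update, for any $\gamma>0$.
\end{theorem}
\begin{proof}
Let $\epsilon=1/(4S)$, $\Lambda=64d^3$, $\theta_m=1/4+\epsilon a_m$ and $\theta'_m=1/4+\epsilon b_m$. Then $\theta_m,\theta'_m\in[0,1/2]$. Each spike and each dip is now a single score that carries many samples.
\begin{itemize}
\item Spike $m$ has $\Lambda$ samples with a label $y_m\in[3/4,1]$.
\item Dips $0$ and $S$ have $2d$ samples with label $0$. Every other dip has $\Lambda+4d$ such samples.
\item Before dip $0$, we place $4d$ copies of each $\theta_m$ in nondecreasing order. After dip $S$, we place $4d$ copies of each $\theta'_m$ in nonincreasing order. These two flanks have distinct scores.
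\end{itemize}
To encode $(v,i)$, remove $i$ samples from each of dips $0$ and $S$. For each $j$ with $v_j=0$, move one sample from dip $d(j-1)$ to dip $dj$.

The \emph{gain} of a fit $C$ is the loss of the zero map minus the loss of $C$. It equals the integral, over $t\in[0,1]$, of the number of labels above $t$ minus the number of other labels in $\{x:C(x)>t\}$. A unimodal fit bounded by $1/2$ gains at most $\Lambda/2+4d^3<3\Lambda/4$, which is less than the gain of fitting one spike. So an optimal fit exceeds $1/2$. It peaks at a spike, since otherwise lowering its top value would help.

Suppose it peaks at spike $m$. Let $h$ be the number of dip samples minus the number of spike samples to the left of spike $m$. Define $h'$ likewise on the right. Every inner dip has more than $\Lambda$ samples, so it pays to extend a level set beyond spike $m$ only if it reaches a flank. At a level $t<1/2$, the best interval containing spike $m$ therefore gains
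\begin{align*}
\Lambda+(\nu(t)-h)_++(\nu'(t)-h')_+,
\end{align*}
where $\nu(t)$ and $\nu'(t)$ count the labels above $t$ in the two flanks. At a level $t\ge1/2$, the best choice is spike $m$ alone if $t<y_m$, and the empty set otherwise. These level sets are nested, so the best gain is
\begin{align*}
\Lambda y_m+F(h)+F'(h').
\end{align*}
Here, $F(h)$ is the sum of the left flank labels without the $h$ largest, and $F'$ is the same for the right flank.

Before the encoding, $h=4d(m-1)+2d$ and $h'=4d(S-m)+2d$. Within $2d$ of these values, $F$ and $F'$ are affine with slopes $-\theta_m$ and $-\theta'_m$. Since $0\le F+F'\le4d^3$, we can choose $y_m\in[3/4,1]$ to make the gain before the encoding equal to $7\Lambda/8+\epsilon(M_{rj}-2r^2)/4$. The encoding lowers $h$ by $i+(1-v_j)$ and $h'$ by $i-(1-v_j)$. The gain becomes exactly
\begin{align*}
7\Lambda/8+i/2+\epsilon g_m/4.
\end{align*}
Thus, $\delta=\epsilon/10=\Theta(d^{-2})$ reveals $(Mv)_i$.

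The construction takes $O(d^5)$ updates, and each vector takes $O(d)$. Given a matrix of dimension $\bar d=d^4$, cut it into $d\times d$ blocks and run one instance per block. Each instance receives $O(d\bar d)$ updates, at $\Ot(d^{1-2\gamma})$ time each. The total time is $\Ot(\bar d^{\,3}d^{-2\gamma})=\Ot(\bar d^{\,3-\gamma/2})$, which contradicts Conjecture~\ref{conj}. For a randomized algorithm, we take majorities over $O(\log d)$ copies of each instance.
\end{proof}

\section{Conclusion}
We extended sequential unimodal fitting from linear losses to convex losses and to any number of modes. For a fixed number of modes, polylogarithmic amortized time keeps the cumulative loss within any constant of the optimum. Under the online matrix-vector conjecture, exact least squares fitting needs polynomial time per update as soon as there is one mode, although the monotone case does not. Under the same conjecture, the best exponent of $1/\delta$ for our class of losses lies between $1/2$ and $1$. We leave its value open, and we have not optimized the logarithmic factors or the dependence on $k$.

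\end{document}
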